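# Eight Directions Suffice: Recovering Condition-Specific Changes in Neural Activity under an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural activity specific to one experimental condition is recorded on top of a background that may be much stronger and may change with every trial. We show that two randomized conditions suffice to recover the difference between the conditions, without any model of the background. Suppose the condition-specific activity is Gaussian. Then, for every background, a polynomial-time algorithm finds eight directions outside which it estimates the covariance difference at the rate of ideal trial weighting. Three directions do not always suffice. We also determine the full cost of masking. With $n$ trials, $D$ channels and a background that is moderate on an unknown fraction $\alpha$ of the trials, the minimax Frobenius error is of order $D/\sqrt{\alpha n}+1/(\alpha^2\sqrt n)$, and it is attained in polynomial time. The minimax operator norm error is of order $\sqrt D/(\alpha\sqrt n)+1/(\alpha^2\sqrt n)$. Truncated at the trivial bounds, these rates hold for all $n$, $D$ and $\alpha$, with no logarithmic factors.

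## 1 Introduction

A long neurophysiological recording contains many changes, and only a few of them are the subject of the experiment. Consider a Brain Computer Interfacing (BCI) session in which left and right hand imagery are cued in random order. As the user practises, the covariance of the task-related activity changes. Meanwhile muscles tense, electrodes loosen and attention lapses, regardless of the cue. These effects can exceed the change of interest by orders of magnitude.

Blythe, Meinecke, von Bünau and Müller [2] modelled such data as the sum of a *background* system and a *condition-specific* system. They proposed to project out the changing part of the background using Stationary Subspace Analysis (SSA) [3], whose identifiability was characterized in [12]. Their guarantee confines the background changes to a subspace, draws the condition-specific subspaces at random, and lets the numbers of conditions and channels grow. Their experiments, however, have two conditions, and the number of directions to remove is chosen heuristically.

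This paper addresses the underlying question: *how much can a background mask?* We allow an arbitrary background, which may be of full rank, unbounded, and dominant on almost every trial. Our first result is that projection remains the right strategy, and that the number of directions to remove is at most eight. Once they are removed, the background costs no more than down-weighting the trials it affects. We then find the minimax rates for the whole covariance difference, including the removed directions.

One might expect existing methods to settle this question. Contrastive PCA [1] subtracts sample covariances, so its error grows with the strength of the background. Rich component analysis [11] allows a general shared component, but needs paired samples and higher cumulants. Robust covariance estimation under Huber contamination has an error floor proportional to the contaminated fraction [4].

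The closest work concerns *oblivious* additive noise, which is arbitrary but independent of the signal. It has been studied for regression [10], for the mean of one sample [6], and for the shift between two samples with a common contamination [9]. For means of heteroskedastic Gaussian samples, the error is, up to logarithms, a clean-sample term plus a one-dimensional term [8]. Our Frobenius rate has the same form. These results concern location parameters. To our knowledge, neither the rates for a covariance difference nor the bound on the number of masked directions was known.

Section 2 presents the model, the estimator and the guarantees. Section 3 applies them to change-point detection, and Section 4 discusses the assumptions. The proofs are in the appendices.

## 2 Model and Parameter Estimation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a subspace $W$, $P_W$ is the orthogonal projection and $E_W$ is the compression of a symmetric matrix $E$ to $W$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants. Running times are counted in real arithmetic, with Gaussian sampling and eigendecomposition available.

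### 2.1 Generative Model

Consider one epoch of $n$ trials. Trial $t$ has an observed condition label $\varepsilon_t\in\{+1,-1\}$, and the labels are independent fair signs. We record

$$x_t=b_t+z_t\in\mathbb R^D .$$

Given the labels, the condition-specific terms are independent with $z_t\sim\mathcal N(0,R_{\varepsilon_t})$. We assume a known upper bound on the $R_\pm$ and choose units so that $0\preceq R_\pm\preceq I$.

The background $b_1,\dots,b_n$ is an arbitrary unknown sequence. By conditioning, this covers every random background independent of the labels and the $z_t$, whatever its tails and temporal dependence.

Activity common to both conditions can be moved into the background. The parameter to estimate is therefore the *contrast*

$$\Delta=R_+-R_-\ \in\ \mathcal K=\{\Theta=\Theta^\top:\|\Theta\|\le1\}.$$

We measure the size of the background in two ways. The *effective number of trials* is

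$$n_{\rm eff}=\sum_{t=1}^n\big(1+|b_t|^2/D\big)^{-2}.$$

Noise of power $\sigma^2$ per channel inflates the variance of a covariance estimate by a factor of order $(1+\sigma^2)^2$. Thus $n_{\rm eff}$ is the sample size under inverse-variance weighting with known trial powers.

The background is *$\alpha$-quiet* if some set $T$ of at least $\alpha n$ trials satisfies

$$\frac1{|T|}\sum_{t\in T}b_tb_t^\top\preceq I .$$

The set $T$ is unknown, and nothing is assumed outside it. Jensen's inequality then gives $n_{\rm eff}\ge\alpha n/4$.

### 2.2 Parameter Estimation

To check a candidate $\Theta\in\mathcal K$, we add noise that would make the two conditions identical if $\Theta$ were correct. For a set $U$ of trials and a bounded scalar or matrix function $h$, let

$$F^U_h(\Theta)=2\sum_{t\in U}\varepsilon_t\,\mathbb E_g\,h\big(x_t+(I-\varepsilon_t\Theta/2)^{1/2}g\big),\qquad g\sim\mathcal N(0,I). \tag{1}$$

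This has mean zero at $\Theta=\Delta$ for every background. The difficulty is to choose $h$ so that no background can make it small at a wrong $\Theta$.

For a matrix $B$, put

$$w(x)=(1+|Bx|^2)^{-2},\qquad y(x)=\frac{Bx}{\sqrt{1+|Bx|^2}},\qquad J(x)=\sqrt w\,(yy^\top-I).$$

We shall see that $h=J$ works whenever the $w$-weighted average of $yy^\top$ has all its eigenvalues below $1/8$. The first step adjusts $B$ until this holds. Fix $\omega=10^{-4}$ and a small absolute constant $\beta\le1$, specified in Appendix B.

**Step 1: finding the directions.** Start with $B=\sqrt{\beta/D}\,I$ and a pool containing all trials. In each round, draw a sample by removing each trial from the pool independently with probability $\omega/2$. Stop if

$$\sum_{\rm sample}(wyy^\top)(x_t)\preceq0.12\sum_{\rm sample}w(x_t)\,I .$$

Otherwise, let $a$ be a top unit eigenvector of the left side and replace $B$ by $(I-0.01\,aa^\top)B$. On stopping, let $V$ be spanned by the right singular vectors of $B$ for its eight smallest singular values. If $D\le8$, let $V=\mathbb R^D$.

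**Step 2: solving for the contrast.** Let $U$ be the remaining pool. Starting at $\Theta_1=0$, iterate

$$\Theta_{i+1}=\Pi_{\mathcal K}\Big(\Theta_i+\frac D{n^2}\,B^\top\widehat F_J^U(\Theta_i)\,B\Big).$$

Here $\widehat F$ is (1) with a fresh draw of $g$ in place of each expectation, and $\Pi_{\mathcal K}$ clips eigenvalues to $[-1,1]$. Let $\hat\Delta_0$ be the average of the first $n^2$ iterates.

The rows and columns belonging to $V$ are then restored by one- and two-dimensional fits, described in Appendix C.

Several ingredients have precedents. Adding noise to match distributions recalls simulation-extrapolation [5]. The function $J$ is modelled on Stein's superharmonic functions [14] and Tyler's scatter estimator [16]. Step 1 resembles the spectral filters of robust statistics [7], although it shrinks directions rather than discarding points. Step 2 is standard stochastic approximation [13], and the low-dimensional fits are minimum distance estimates in the sense of [18].

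### 2.3 Theoretical Results

The first result makes no assumption on the background.

**Theorem 1.**

*(a) Steps 1 and 2 take polynomial time and return $\hat\Delta_0$ and a subspace $V$ with $\dim V\le8$. For every background and all $R_\pm$, with probability at least $0.99$,*

$$\big\|(\hat\Delta_0-\Delta)_{V^\perp}\big\|_F+\big|\operatorname{tr}(\hat\Delta_0-\Delta)_{V^\perp}\big|\ \lesssim\ \frac D{\sqrt{n_{\rm eff}}}.$$

*(b) No procedure has this guarantee with $\dim V\le3$.*

*Proof.* See Appendix B. ∎

The intuition is a trade-off. Shrinking a direction makes the estimate less precise along it, but raises the total weight of the trials. The algorithm shrinks only when this gain is substantial. As a result, the loss can exceed the gain in at most eight directions.

We next consider the whole matrix. Let $r_F(n,D,\alpha)$ be the infimum of the $r$ for which some estimator satisfies $\Pr(\|\hat\Delta-\Delta\|_F\le r)\ge0.9$ for every $\alpha$-quiet background and all $R_\pm$. Define $r_{\rm op}$ likewise for the operator norm.

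**Theorem 2.** *For all $n,D\ge1$ and $0<\alpha\le1$,*

$$r_F\asymp\min\Big\{\sqrt D,\ \frac D{\sqrt{\alpha n}}\Big\}+\min\Big\{1,\ \frac1{\alpha^2\sqrt n}\Big\}.$$

*The rate is attained by a polynomial-time estimator that does not use $\alpha$.*

**Theorem 3.** *For all $n,D\ge1$ and $0<\alpha\le1$,*

$$r_{\rm op}\asymp\min\Big\{1,\ \frac{\sqrt D}{\alpha\sqrt n}+\frac1{\alpha^2\sqrt n}\Big\}.$$

*More precisely, for each $u\ge1$ there is an estimator, not using $\alpha$, for which both of the following hold with probability at least $1-e^{-u}$.*

*(a) If the background is $\alpha$-quiet, then*

$$\|\hat\Delta-\Delta\|\le C\Big(\frac{\sqrt{D+u}}{\alpha\sqrt n}+\frac{\sqrt u}{\alpha^2\sqrt n}\Big). \tag{2}$$

*(b) Simultaneously for all unit vectors $a$, if the scalar sequence $(a^\top b_t)$ is $\alpha_a$-quiet, then $|a^\top(\hat\Delta-\Delta)a|\lesssim\alpha_a^{-2}\sqrt{(D+u)/n}$.*

*Proofs.* See Appendices C and D for the upper bounds and Appendix E for the lower bounds. ∎

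The first term in Theorem 2 is unavoidable even for an analyst who is told which trials are quiet. The second term is the cost of masking, and it does not depend on the dimension. Hence, when $D\ge\alpha^{-3/2}$, knowing the quiet trials improves the minimax error by at most a constant factor. By comparison, applying the optimal one-dimensional bound to each entry gives only $D/(\alpha^2\sqrt n)$.

Theorem 3(b) covers the situation of [2], where the background may be strong on *every* trial but only within an unknown subspace. Every direction orthogonal to that subspace has $\alpha_a$ of order one. The contrast is recovered there at the rate $\sqrt{D/n}$, with two conditions and without estimating the subspace.

## 3 Application to Change-Point Detection

Suppose there are $N$ epochs of $n$ trials, and epoch $i$ has covariances $R_{i,\pm}$ and contrast $\Delta_i$. A condition-specific change is a change in $\Delta_i$. For example, if the second condition is a stationary reference, then $\Delta_{i+1}-\Delta_i=R_{i+1,+}-R_{i,+}$.

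**Corollary 4.** *Let the background be $\alpha$-quiet in each epoch, and let $r$ be the right side of (2) with $u=1+\log(N/\delta)$. Declare a change after epoch $i$ if $\|\hat\Delta_{i+1}-\hat\Delta_i\|>2r$. With probability at least $1-\delta$, there are no false alarms, and every change with $\|\Delta_{i+1}-\Delta_i\|>4r$ is declared.*

*Proof.* By Theorem 3 and a union bound, $\|\hat\Delta_i-\Delta_i\|\le r$ for all $i$. Apply the triangle inequality. ∎

The number and size of the background changes do not enter the threshold. With more than two randomized conditions, the result applies to the trials of each pair.

## 4 Concluding Discussion

Randomizing the conditions limits what a background can hide. It can reduce the effective number of trials, and beyond that it can mask at most eight directions.

Two assumptions carry the argument. First, the background must be independent of the cue. An artifact provoked by one condition counts as condition-specific activity. Second, the condition-specific terms must be Gaussian, since this makes (1) exactly unbiased. Additive non-Gaussian activity shared by both conditions is allowed, because it belongs to the background.

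Two questions remain open. The least number of directions in Theorem 1 lies between four and eight, and we do not know its value. We also do not know whether the rate of Theorem 3 can be attained in polynomial time. The constants have not been optimized, and we have not tested the estimators on recordings.

# Appendices

## A Properties of the Contrast Statistic

For symmetric $E$, let $L_E=\frac12\sum_{i,j}E_{ij}\partial_i\partial_j$, acting on distributions where necessary. We omit the superscript $U$ when it is clear.

**Lemma 5.**

*(a) $F_h(\Delta)$ is the conditional expectation, given the data, of $2\sum_{t\in U}\varepsilon_th(\tilde x_t)$. Here the $\tilde x_t\sim\mathcal N(b_t,I+(R_++R_-)/2)$ are independent of each other and of the labels.*

*(b) For $\Theta,\Theta'\in\mathcal K$ and $E=\Theta'-\Theta$,*

$$F_h(\Theta)-F_h(\Theta')=\int L_Eh\,dQ,\qquad Q=\sum_{t\in U}\int_0^1\mathcal N\big(x_t,\ I-\varepsilon_t(\Theta'-sE)/2\big)\,ds .$$

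*Proof.* For (a), take $\tilde x_t=x_t+(I-\varepsilon_t\Delta/2)^{1/2}g_t$ and note that $R_+-\Delta/2=R_-+\Delta/2$. For (b), differentiate $F_h(\Theta'-sE)$ in $s$. The covariance in term $t$ has derivative $\varepsilon_tE/2$. By the heat equation, that term contributes the Gaussian average of $2\varepsilon_tL_{\varepsilon_tE/2}h=L_Eh$. ∎

The measure $Q$ is positive and has mass at most $n$. Its Gaussian components have covariances between $I/2$ and $3I/2$.

A *wedge* is an intersection of two half-spaces; this includes half-spaces and slabs. For a wedge $H$ we write $F_H$ for $F_{\mathbf 1_H}$. If $\dim W\le3$, call $U$ *$\alpha$-dense on $W$* if at least $\alpha n/16$ of its trials satisfy $|P_Wx_t|\le9$. The projection of $Q$ on $W$ then has a density $q$ with $q\gtrsim\alpha n$ on the unit ball.

**Lemma 6.** *Let $U$ be $\alpha$-dense on $W$ and let $E=\Theta'-\Theta$. Suppose $|F_H(\Theta)-F_H(\Theta')|\le\kappa$ for all wedges with normals in $W$.*

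*(i) If $\dim W=1$, then $|E_W|\lesssim\kappa/(\alpha^2n)$.*

*(ii) If $\dim W=2$, then $-\det E_W\lesssim(\kappa/\alpha n)^2$.*

*(iii) If $\dim W=3$ and $E_W$ is definite, its smallest absolute eigenvalue is $\lesssim\kappa/(\alpha n)$.*

*Proof.* We use Lemma 5(b) in each case.

(i) Half-spaces give $\frac12|E_W|\sup|q'|\le\kappa$. Integrating $q(s)\ge(q(0)-|s|\sup|q'|)_+$ gives $n\ge q(0)^2/\sup|q'|$. Hence $\sup|q'|\gtrsim\alpha^2n$.

(ii) We may assume that $E_W$ has eigenvalues $\lambda>0>-\mu$, with unit eigenvectors $a,a'$. Put $\ell_\pm=a/\sqrt\lambda\pm a'/\sqrt\mu$. Then $\ell_\pm^\top E\ell_\pm=0$ and $\ell_+^\top E\ell_-=2$. So for $H=\{\ell_+^\top x\ge0,\ \ell_-^\top x\ge0\}$,

$$L_E\mathbf 1_H=2\,\delta(\ell_+^\top x)\,\delta(\ell_-^\top x).$$

Its integral against $Q$ is $\sqrt{\lambda\mu}\,q(0)$, which must be at most $\kappa$.

(iii) After a change of sign, the eigenvalues are $\lambda_1\ge\lambda_2\ge\lambda_3>0$, with unit eigenvectors $a_j$. Put $\xi_j=\sqrt{\lambda_3/\lambda_j}\,a_j^\top x$ and $h=(1+|\xi|^2)^{-1/2}$.

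For $\theta$ uniform on the unit sphere of $\mathbb R^3$, $\theta^\top\xi$ is uniform on $[-|\xi|,|\xi|]$. Therefore $h=\mathbb E_\theta(1+(\theta^\top\xi)^2)^{-3/2}$. This shows that $h$ is an average of indicators of slabs, so $|\int L_Eh\,dQ|\le\kappa$. On the other hand,

$$-L_Eh=\tfrac32\lambda_3(1+|\xi|^2)^{-5/2}>0$$

and $|\xi|\le|P_Wx|$. Thus $\kappa\gtrsim\lambda_3\alpha n$. ∎

We use the Vapnik–Chervonenkis (VC) inequality in the following form [17, §8.3]. For a class of sets of VC dimension $v$ and any $n$ fixed points $p_t$, $\mathbb E\sup_H|\sum_t\varepsilon_t\mathbf 1_H(p_t)|\lesssim\sqrt{vn}$. By symmetrization, the same bound holds for centred counts of independent points. Intersections of at most six half-spaces in $\mathbb R^k$ have VC dimension $O(k)$.

**Lemma 7.** *For $u\ge1$, each of the following has probability at least $1-e^{-u}$.*

*(a) For fixed $U$ and a fixed subspace $W$, every wedge with normals in $W$ satisfies $|F_H(\Delta)|\le C_0\sqrt{(\dim W+u)n}$.*

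*(b) Let $U$ contain each trial independently with probability $1/2$. Then $U$ is $\alpha$-dense on $W$, simultaneously for all $W$ of dimension at most three and all $\alpha\ge C\sqrt{(D+u)/n}$ such that $(P_Wb_t)$ is $\alpha$-quiet.*

*Proof.* (a) Lemma 5(a), Jensen's inequality and the VC inequality bound the mean of the supremum. One trial changes the supremum by at most $4$, so the bounded differences inequality gives the tail.

(b) By Markov's inequality, at least half of the quiet trials have $|P_Wb_t|^2\le6$, and $\Pr(|P_Wz_t|^2\le6)\ge1/2$. In orthonormal coordinates on $W$, the expected number of $t\in U$ with $P_Wx_t\in[-5,5]^{\dim W}$ is therefore at least $\alpha n/8$. These cubes are intersections of at most six half-spaces. By the VC and bounded differences inequalities, all their counts are within $O(\sqrt{(D+u)n})$ of their means. ∎

## B Proof of Theorem 1

### B.1 Eight directions suffice

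Write $\|E\|_+^2=\|E\|_F^2+(\operatorname{tr}E)^2$, and let $\|\cdot\|_-$ be the dual norm. Both norms are Euclidean.

Every round of Step 1 except the last removes at least one trial, so the running time is polynomial. We may assume $D>8$. We may also assume that $n_{\rm eff}$ exceeds a large constant, since the left side in (a) is always at most $4D$.

**Gaussian noise barely changes the weights.** Let $f=(w,\,wyy^\top)$, measured in the Euclidean norm, and regard it as a function of $\xi=Bx$. Its derivative in any unit direction has norm at most $Cw$. Also, $w(\xi+\zeta)\le4(1+|\zeta|^2)^2w(\xi)$.

Throughout Step 1 we have $\|B\|_F^2\le\beta$. Let $g$ be any centred Gaussian vector with covariance at most $2I$, and put $\zeta=Bg$. Then

$$\mathbb E|f(x+g)-f(x)|\le Cw(x)\,\mathbb E\big[|\zeta|(1+|\zeta|^2)^2\big]\le C'\sqrt\beta\,w(x)\le\tfrac\omega2\,w(x). \tag{3}$$

The last inequality fixes $\beta$.

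**Each round increases the total weight.** Let $U_j$ be the pool at the start of round $j=0,1,\dots$. Using the matrix $B$ of that round, put $(m_j,S_j)=\sum_{t\in U_j}f(b_t)$. Then $m_0\ge n_{\rm eff}$.

Condition on the earlier rounds. This fixes $B$ and $U_j$, and the trials in $U_j$ keep their original law. Since $|f|^2\le2w$, Chebyshev's inequality and (3) show that, except with probability $C/m_j$, both

$$\frac2\omega\sum_{\rm sample}f(x_t)\quad\text{and}\quad\frac2\omega\sum_{\rm sample}f(b_t)$$

lie within $\omega m_j$ of $(m_j,S_j)$. Call the round *good* in this case.

If a good round stops, then $S_j\preceq0.121\,m_jI$. If it does not stop, then $a^\top S_ja\ge0.119\,m_j$. The update multiplies $1+|Bx|^2$ by $1-0.0199(a^\top y)^2$, so it multiplies $w$ by at least $1+0.0398(a^\top y)^2$. Sum this lower bound over $U_j$ and subtract the contribution of the sample, which is at most $\omega m_j$. We obtain

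$$m_{j+1}\ge(1+0.0398\cdot0.119-\omega)\,m_j\ge1.0046\,m_j\ge0.99^{-0.45}\,m_j .$$

The failure probabilities thus decrease geometrically along good rounds. Except with probability $C/n_{\rm eff}$, all rounds are good. The algorithm then stops after some number $k$ of updates, with

$$m:=m_k\ge\Lambda^{0.45}\,n_{\rm eff},\qquad\Lambda:=0.99^{-k}. \tag{4}$$

Condition on Step 1. The remaining pool $U$ satisfies $\sum_Uw(b_t)\ge(1-\omega)m$ and $\sum_U(wyy^\top)(b_t)\preceq0.121\,mI$. By Chebyshev's inequality and (3), $\sum_Uf(x_t)$ is within $\omega m$ of $\sum_Uf(b_t)$, except with probability $C/m$. Applying (3) once more, every measure $Q$ of Lemma 5(b) then satisfies

$$\int w\,dQ\ge0.999\,m,\qquad\int wyy^\top dQ\preceq0.122\,mI. \tag{5}$$

**The estimating equation is strongly monotone.** Let $\Theta\in\mathcal K$ and $E=\Delta-\Theta$. Put $\tilde E=BEB^\top$, $\sigma=\operatorname{tr}\tilde E$ and $\nu=1+|\xi|^2$. Then

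$$\langle\tilde E,J\rangle=\nu^{-2}\,\xi^\top\tilde E\xi-\sigma\nu^{-1},$$

and $L_E$ acts in the variable $\xi$ as $L_{\tilde E}$. With $p=y^\top\tilde Ey$,

$$L_{\tilde E}(\xi^\top\tilde E\xi)=\|\tilde E\|_F^2,\qquad L_{\tilde E}\nu^{-1}=\nu^{-2}(4p-\sigma),\qquad L_{\tilde E}\nu^{-2}=\nu^{-3}(12p-2\sigma).$$

The cross term in the product rule is $-8\nu^{-2}|\tilde Ey|^2$. Hence

$$
\begin{aligned}
\langle\tilde E,L_EJ\rangle&=w\big(\|\tilde E\|_F^2-8|\tilde Ey|^2+\sigma^2-6\sigma p+12p^2\big)\\
&\ge w\big(\|\tilde E\|_F^2-8|\tilde Ey|^2+\sigma^2/4\big),
\end{aligned}
$$

because the difference is $3w(\sigma/2-2p)^2$. Since $8\cdot0.122=0.976$, Lemma 5(b) and (5) give

$$\langle\tilde E,\ F_J(\Theta)-F_J(\Delta)\rangle\ge0.02\,m\|\tilde E\|_+^2 .$$

Next, $\|J\|_-^2\le2w$. So Lemma 5(a) and (3) give $\mathbb E\|F_J(\Delta)\|_-^2\lesssim m$. With probability $0.999$, therefore,

$$\langle\tilde E,F_J(\Theta)\rangle\ge0.01\,m\|\tilde E\|_+^2-C\qquad\text{for all }\Theta\in\mathcal K. \tag{6}$$

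**Step 2 solves the equation.** Put $E_i=\Delta-\Theta_i$ and $Z_i=B^\top\widehat F_J(\Theta_i)B$. Since $\|J\|_F\le\sqrt D$ and $\|B\|^2\le1/D$, we have $\|Z_i\|_F\le2n/\sqrt D$. Projection onto $\mathcal K$ does not increase the distance to $\Delta$, so

$$\|E_{i+1}\|_F^2\le\|E_i\|_F^2-\frac{2D}{n^2}\langle E_i,Z_i\rangle+\frac{4D}{n^2}.$$

As $\|E_1\|_F^2\le D$, the average of $\langle E_i,Z_i\rangle$ over $n^2$ steps is at most $5/2$. Take expectations over the fresh noise, and apply (6), convexity and Markov's inequality. For $E=\Delta-\hat\Delta_0$ this gives, with probability $0.999$,

$$\|\tilde E\|_+^2\lesssim1/m. \tag{7}$$

**Undoing the shrinkage.** Write the singular values of $B$ as $\sqrt{\beta/D}/s_i$, with $s_1\ge\dots\ge s_D\ge1$. Taking determinants gives $\prod_is_i=\Lambda$, so $s_i\le\Lambda^{1/9}$ for $i\ge9$. At most $k$ of the $s_i$ differ from $1$, because the updates fix a subspace of codimension at most $k$.

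In the singular bases of $B$ we have $E_{il}=(D/\beta)s_is_l\tilde E_{il}$. Consequently

$$\|E_{V^\perp}\|_F\le\frac D\beta\Lambda^{2/9}\|\tilde E\|_F,$$

$$\operatorname{tr}E_{V^\perp}=\frac D\beta\Big(\operatorname{tr}\tilde E-\sum_{i\le8}\tilde E_{ii}+\sum_{i\ge9}(s_i^2-1)\tilde E_{ii}\Big).$$

The last sum has at most $k$ nonzero terms. By Cauchy–Schwarz, (4) and (7),

$$\|E_{V^\perp}\|_+^2\lesssim\frac{D^2(1+k)\Lambda^{4/9}}m\le\frac{D^2}{n_{\rm eff}}\,(1+k)\Lambda^{4/9-0.45}\lesssim\frac{D^2}{n_{\rm eff}},$$

since $4/9<0.45$. This proves (a).

### B.2 Three directions do not suffice

Let $D=4$, and put $\mathcal I(p)=\int(L_Ip)^2/p$ for $p\ge0$. This functional is positively homogeneous. By Cauchy–Schwarz, it is subadditive and does not increase under convolution with a probability measure.

Choose a smooth $\chi\ge0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $M\ge1$, let $p(x)=\chi(M^{-1}\log|x|)^4$. Then $(L_Ip)^2/p\lesssim M^{-2}|x|^{-4}$ on $1\le|x|\le e^M$, and it vanishes elsewhere. In four dimensions this gives $\mathcal I(p)\lesssim1/M$.

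Take $\alpha<1/\int p$, and draw the $b_t$ independently from

$$p_*=\alpha p+\Big(1-\alpha\!\int\!p\Big)\mathcal N(0,s^2I).$$

For large $s$, $\mathcal I(p_*)\lesssim\alpha/M$. Since $p=1$ on the unit ball, $n_{\rm eff}\gtrsim\alpha n$ with probability tending to one as $n\to\infty$.

Let $R_-=I/2$ and $R_+=(1/2+\theta)I$. By the heat equation, the Fisher information for $\theta$ in one trial is at most $\mathcal I(p_*)$. The squared Hellinger distance between the full experiments at $0$ and $\theta$ is therefore $\lesssim n\theta^2\alpha/M$. For large $n$, no test distinguishes $0$ from $c\sqrt{M/(\alpha n)}$ with both errors below $1/3$.

Suppose (a) held with $\dim V\le3$. For a unit vector $a\perp V$, the number $a^\top\hat\Delta_0a$ would estimate $\theta$ to within $C/\sqrt{\alpha n}$ with probability at least $0.98$. This is a contradiction for large $M$. ∎

## C Proof of the Upper Bound in Theorem 2

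Put $\rho=D/\sqrt{\alpha n}$ and $\eta=1/(\alpha^2\sqrt n)$.

**The estimator.** Split the trials into two halves by fair coins. Apply Theorem 1 to the first half to obtain $V$ and $\hat\Delta_0$, and keep the block $(\hat\Delta_0)_{V^\perp}$. Below, $F$ uses the second half. If the normals of $H$ lie in $W$, then $F_H(\Theta)$ depends only on $\Theta_W$.

Let $(v_i)$ be an orthonormal basis of $V$. For each $a$ among the vectors $v_i$ and $(v_i+v_l)/\sqrt2$, $i\ne l$, estimate $a^\top\Delta a\in[-1,1]$ by minimizing $\sup_H|F_H|$ over wedges with normals in $\operatorname{span}(a)$. Polarization gives an estimate of $\Delta_V$.

Next, draw a uniformly random orthonormal basis of $V^\perp$. For each of its vectors $e$ and each $v=v_i$, consider the symmetric matrices $\Theta$ on $\operatorname{span}(v,e)$ with $\|\Theta\|\le1$ and

- $|F_H(\Theta)|\le C\sqrt n$ for all wedges with normals in $\operatorname{span}(v)$;
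- $|F_H(\Theta)|\le C\sqrt{n\log(2D)}$ for all wedges with normals in $\operatorname{span}(v,e)$.

Choose one for which $\Theta_{ee}$ is closest to $e^\top\hat\Delta_0e$, and estimate $v^\top\Delta e$ by $\Theta_{ve}$. If there is no such matrix, use zero.

This estimates each vector $P_{V^\perp}\Delta v_i$. Project each of these estimates onto the unit ball, which contains the true vector. Finally, assemble the blocks and project onto $\mathcal K$.

**Reduction to small $\rho+\eta$.** The error is always at most $2\sqrt D$, so we may assume that $\alpha n$ exceeds a large constant. By Chebyshev's inequality, the first half then has effective size at least $\alpha n/16$ with probability $0.99$. Put $E^0=(\hat\Delta_0-\Delta)_{V^\perp}$. Theorem 1 gives $\|E^0\|_+\lesssim\rho$.

The rows and columns belonging to $V$ always have total error $O(1)$. The theorem therefore follows unless $\rho+\eta$ is below a small constant. In that case,

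$$\frac{D\log(2D)}{\alpha^2n}\lesssim\frac{D^{4/3}}{\alpha^2n}=\rho^{4/3}\eta^{2/3}\le(\rho+\eta)^2. \tag{8}$$

So Lemma 7(b) applies, and with probability $0.99$ the second half is $\alpha$-dense on every line and plane.

**The remaining blocks.** Condition on the split, the first half and the random basis. By Lemma 7(a) and a union bound, with probability $0.99$ the true compressions satisfy all the constraints above, and have discrepancy $O(\sqrt n)$ on each line $\operatorname{span}(a)$. Lemma 6(i) then bounds the error of the block $\Delta_V$ by $C\eta$.

Let $E$ be the error of the chosen matrix on $\operatorname{span}(v,e)$. By Lemma 6(i), the selection rule and Lemma 6(ii), respectively,

$$|E_{vv}|\lesssim\eta,\qquad|E_{ee}|\le2|e^\top E^0e|,\qquad E_{ve}^2-E_{vv}E_{ee}\lesssim\frac{\log(2D)}{\alpha^2n}.$$

For $e$ uniform on the unit sphere in dimension $d=\dim V^\perp$,

$$\mathbb E(e^\top E^0e)^2=\frac{(\operatorname{tr}E^0)^2+2\|E^0\|_F^2}{d(d+2)}.$$

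Hence $\sum_e|e^\top E^0e|\lesssim\|E^0\|_+\lesssim\rho$ with probability $0.99$. Summing over $e$ and using (8),

$$\sum_eE_{ve}^2\lesssim\frac{D\log(2D)}{\alpha^2n}+\eta\rho\lesssim(\rho+\eta)^2 .$$

There are at most eight vectors $v$. So the total error is $\lesssim\rho+\eta$ with probability at least $0.9$.

**Running time.** There are $O(D)$ fits, each with at most three unknowns. Each $F_H$ is $O(n)$-Lipschitz in $\Theta$, so we may search a grid of mesh $1/n$. This adds $O(1)$ to the discrepancies and $O(1/n)$ to each $|E_{ee}|$. Both are harmless, since $D/n\le\rho$.

At each grid point, replace the Gaussians in (1) by polynomially many draws. By the VC inequality, this changes all the suprema by $O(1)$ with high probability. A finite planar set has polynomially many intersections with wedges, and these can be enumerated. ∎

## D Proof of the Upper Bounds in Theorem 3

The plausible contrasts turn out to be almost totally ordered in the positive semidefinite order. The next lemma shows that such a set is controlled by one plane.

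**Lemma 8.** *Let $D\ge3$, and let $\mathcal C$ be a nonempty compact set of symmetric matrices. Suppose that every difference $E$ of two of its elements has third largest eigenvalue at most $\tau$, and satisfies $E\preceq\tau I$ or $E\succeq-\tau I$.*

*Among these differences, let $G=\Theta_1-\Theta_0$ maximize the sum $s(\cdot)$ of the three largest eigenvalues. Let $W$ be spanned by two leading eigenvectors of $G$. Then every difference satisfies $\|E\|\le\|E_W\|+11\tau$.*

*Proof.* Changing the sign of $E$ if necessary, assume $E\succeq-\tau I$. If $G\preceq\tau I$, then $\lambda_{\max}(E)-2\tau\le s(E)\le s(G)\le3\tau$, and we are done. So assume $G\succeq-\tau I$.

Take $\Theta\in\mathcal C$, and let $X$ be $\Theta-\Theta_1$ or $\Theta_0-\Theta$. Both $X$ and $G+X$ are differences. We claim that $\lambda=\lambda_{\max}(X)\le4\tau$.

If $\lambda>\tau$, then $X\succeq-\tau I$. Choose a three-dimensional space $Y$ containing $W$ and a top eigenvector of $X$. Then

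$$s(G)\ge s(G+X)\ge\operatorname{tr}G_Y+\operatorname{tr}X_Y\ge(s(G)-2\tau)+(\lambda-2\tau),$$

which proves the claim.

It follows that $E\preceq G+8\tau I$, and hence $E_{W^\perp}\preceq9\tau I$. Every positive semidefinite $A$ satisfies $\|A\|\le\|A_W\|+\|A_{W^\perp}\|$. Apply this to $A=E+\tau I$. ∎

**The estimator.** Split the trials by fair coins into $U_1$ and $U_2$, and set

$$\mathcal C=\big\{\Theta\in\mathcal K:\ |F^{U_1}_H(\Theta)|\le C_0\sqrt{(D+u)n}\ \text{ for all wedges }H\big\}.$$

If $\mathcal C$ is empty, return zero. Otherwise define $W$ as in Lemma 8, or put $W=\mathbb R^D$ if $D\le2$. Let $\hat\Delta\in\mathcal C$ minimize $\sup_H|F_H^{U_2}|$ over wedges with normals in $W$. Neither $\alpha$ nor $\tau$ is used.

**Analysis.** Apply both parts of Lemma 7 to each half. For part (a) on $U_2$, first condition on the split and on the trials in $U_1$, which fixes $W$. With probability $1-4e^{-u}$, we then have $\Delta\in\mathcal C$, both halves satisfy Lemma 7(b), and $|F_H^{U_2}(\Delta)|\lesssim\sqrt{un}$ for all wedges with normals in $W$.

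Part (b) is trivial if $\alpha_a<C\sqrt{(D+u)/n}$. Otherwise it is Lemma 6(i) applied on $U_1$ to $\hat\Delta,\Delta\in\mathcal C$.

For part (a), we may likewise assume $\alpha\ge C\sqrt{(D+u)/n}$. Let $D\ge3$, and let $E$ be a difference of two elements of $\mathcal C$. Apply Lemma 6(ii) to the span of its two extreme eigenvectors. If its third largest eigenvalue is positive, apply Lemma 6(iii) to the span of its three leading eigenvectors. This verifies the hypotheses of Lemma 8 with

$$\tau\asymp\frac{\sqrt{D+u}}{\alpha\sqrt n}.$$

By minimality, $\hat\Delta$ also has discrepancy $\lesssim\sqrt{un}$ on $U_2$. Lemma 6(i), applied to every line in $W$, gives $\|(\hat\Delta-\Delta)_W\|\lesssim\sqrt u/(\alpha^2\sqrt n)$. This proves (2) directly if $D\le2$, and by Lemma 8 otherwise. Replacing $u$ by $u+\log4$ gives the stated probability. ∎

## E Proof of the Lower Bounds in Theorems 2 and 3

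Take $R_-=I/2$ and $R_+=I/2+\Delta$ with $\|\Delta\|\le1/4$, and draw independent $b_t\sim\mathcal N(0,C_t)$. The Kullback–Leibler divergence from the experiment with $\Delta=0$ is at most

$$\sum_t\big\|(C_t+I/2)^{-1/2}\,\Delta\,(C_t+I/2)^{-1/2}\big\|_F^2. \tag{9}$$

We use the standard testing bound [15, Ch. 2]. If $M\ge2$ hypotheses have divergences at most $c\log M$ from one reference law, then every test among them errs with probability at least $1/3$ under some hypothesis. Each background below is $\alpha$-quiet with probability at least $0.99$. So half the separation of such hypotheses is a lower bound on the minimax radius.

**Loss of trials.** Let $C_t=0$ on $\lceil\alpha n\rceil$ fixed trials, and let $C_t=s^2I$ on the others, with $s$ arbitrarily large.

There are $\max(2,e^{cD^2})$ symmetric matrices of norm at most one with pairwise Frobenius distances $\gtrsim\sqrt D$. For large $D$, this follows by greedy Hamming packing among the symmetric sign matrices of norm $O(\sqrt D)$, which make up at least half of all symmetric sign matrices. For bounded $D$, take $\pm I$.

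Scale these matrices by $\gamma=c\min\{1,\sqrt{D/\lceil\alpha n\rceil}\}$. Then (9) is $\lesssim\lceil\alpha n\rceil\gamma^2D\le c^2D^2$, and so

$$r_F\gtrsim\min\{\sqrt D,\ D/\sqrt{\alpha n}\}.$$

This holds even if the quiet trials are known. If $\alpha n<1$, the same family gives $r_{\rm op}\gtrsim1$, and both lower bounds are complete. Assume now that $\alpha n\ge1$.

**Masking of one direction.** Let $C_t=s^2e_1e_1^\top$ for all $t$, where $s=c_0/\alpha$ if $\alpha\le c_0$, and $s=0$ otherwise. In the first case, $\Pr(|b_t|\le1)\ge0.48\,\alpha/c_0$. For a small absolute $c_0$, Chebyshev's inequality shows that the background is $\alpha$-quiet with probability at least $0.99$. In both cases, $s^2+1/2\asymp\alpha^{-2}$.

For $\Delta=\pm\gamma e_1e_1^\top$, (9) is $\lesssim n\alpha^4\gamma^2$. Both radii are therefore $\gtrsim\min\{1,\ 1/(\alpha^2\sqrt n)\}$.

**Masking of its couplings.** Keep the same background and let $D\ge2$. Take

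$$\Delta=\gamma(e_1a^\top+ae_1^\top),$$

where $a$ ranges over a $1/2$-separated set of at least $\max(2,e^{cD})$ unit vectors orthogonal to $e_1$. The operator norm separation is at least $\gamma/2$, and (9) is $\lesssim n\alpha^2\gamma^2$. Hence

$$r_{\rm op}\gtrsim\min\{1,\ \sqrt D/(\alpha\sqrt n)\}.$$

For $D=1$, this follows from the preceding bound. Together, the three bounds give the lower bounds of both theorems. ∎
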